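\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pB}{\pi_{\mathrm B}}
\newcommand{\pE}{\pi_{\mathrm E}}
\newcommand{\lo}{\underline r}
\newcommand{\hi}{\overline r}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Reputation Cycles under Censored Feedback:\\
$(s,S)$ Policies Are Long-Run Optimal against Window Scores\\
When Temptation Rises with Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a long-run sender whose honest disclosures and detected lies are
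averaged into a public score, to which receivers respond by a fixed rule.
Arcaklioglu and Eksin showed that under slow exponential smoothing nothing is
gained by building credibility and then spending it. We solve the sender's
problem when the score is the average of the last $N$ entries, and find the
opposite. If the temptation to lie does not fall with the score, an $(s,S)$
policy maximizes the long-run average payoff among all policies. This is exact
for every $N$ and every positive detection probability, and it needs no
switching cost. When the best single level is interior and temptation has
positive slope there, neither the width of the band nor the gain from cycling
vanishes as $N$ grows. A gain can remain even when receivers correct for
censoring. We then classify all weight profiles in the slow-adjustment limit. A
single level is optimal in every market with nondecreasing temptation, including
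markets where disclosed lemons sell at a discount, if and only if the profile is
geometrically infinitely divisible. Every mixture of exponentials has this
property, and no profile of bounded support does.
\end{abstract}

\section{Introduction}

A sender who cannot commit to a disclosure rule is judged by its record
\cite{kamenica, best}. On a platform, that record reaches buyers as a single
number. The sender can hold the number steady by mixing honest and dishonest
reports in fixed proportions. It can also raise the number with a long run of
honesty, cash it in with a run of lies, and start again. Which of these a scoring
rule rewards is a basic question about the rule. Under the second pattern the
score is at its highest just when the sender is least trustworthy.

Consider a seller of used equipment who knows which units are defective.
Disclosing a defect costs revenue and adds a good entry to the seller's record.
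Concealing it may produce a sale, and adds a bad entry only if the concealment is
discovered. Arcaklioglu and Eksin \cite{AE} analyze this seller when the score is
an exponentially weighted average of the entries. They examine the conjecture
that it should follow an $(s,S)$ policy, raising the score to $S$ and then running
it down to $s$, and they reject it. When the score adjusts slowly, no policy beats
the best single level, and buyers who correct for undetected lies leave the seller
with no rent from managing the score. In their simulations, cycles return once
switching is costly or demand is seasonal.

Many platforms report instead the average over a window of recent transactions
\cite{aperjis, pei}. The effect of a new entry then depends on the entry it
displaces. A seller whose bad entries are all about to expire can lie for a long
time without any change in its score. The state of the problem is the ordered
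content of the window, which takes $2^N$ values, and the one-dimensional
accounting of \cite{AE} no longer applies.

We solve this problem exactly. If the temptation to lie is nondecreasing in the
score, as it is in the model of \cite{AE}, then it is optimal in the long run to
alternate one run of honest entries with one run of lies. The conjecture rejected
in \cite{AE} is therefore true for window scores. The effect is of first order:
at the default parameters of \cite{AE}, replacing slow exponential smoothing by a
long window raises the seller's rent by almost one half. We then determine, in the
slow-adjustment limit, which weights a platform can use if cycles are never to
pay.

As in \cite{AE}, receivers follow a given rule, and we make no equilibrium claim.
The exact result concerns binary entries that are censored but never false. For
noisy entries and windows measured in calendar time, we prove optimality up to an
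error of order $N^{-1/2}$.

\subsection{Related Work}

\paragraph{Rating systems.}
We take the stage game, the censoring mechanism, the two receiver models and the
stationary value $\bar\pi$ from \cite{AE}, together with the idea of treating
credibility as a stock with a shadow price. Aperjis and Johari \cite{aperjis}
study window averages and choose the window so that truthfulness is optimal for as
many parameter values as possible. Our result describes a patient seller's
behavior whether or not truthfulness is optimal. Mir Djawadi et al.\
\cite{djawadi} analyze a profile of three noisy ratings, and Fan, Tan and Whinston
\cite{fan} advocate exponential smoothing as a way to sustain incentives.

\paragraph{Reputation with limited records.}
Cycles of building and exploitation arise in equilibrium in Liu \cite{liu} and in
Liu and Skrzypacz \cite{LS}, where Bayesian receivers see an ordered list of
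recent actions. Our monotonicity assumption is a version of the submodularity
assumed there. Pei \cite{pei} studies equilibria when receivers see only action
counts in a window, mainly under the opposite monotonicity. Periodic play that
keeps the count constant, which is our degenerate band, appears in that paper.

\paragraph{Optimizing against bounded recall.}
Block sequences are known to force large regret on learners that use a sliding
window \cite{SV}. The closest work on the optimizer's side is that of Ahmadi,
Blum, Chakarov and Dutz \cite{ABCD}. Against an arbitrary rule based on windowed
counts, they compute the best repeating cycle in time exponential in the window
length. In time polynomial in that length they obtain a $\tfrac12$-approximation
over a finite horizon, and they ask whether this can be improved. For two actions,
nondecreasing temptation and the long-run criterion, Theorem~\ref{thm:band}
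identifies the exact optimum among $(N+1)(N+2)/2$ explicit candidates. Baek, Ma
and Mitrofanov \cite{BMM} prove a structural result of a similar kind for price
cycles, when customers remember the best recent offer rather than an average.

\paragraph{Methods.}
The $(s,S)$ policy comes from inventory theory, where its optimality rests on a
fixed cost \cite{scarf}. Bounding an average reward by a potential function is
standard \cite{puterman}; our work lies in constructing the potential. The
analytic part of Section~\ref{sec:weights} has several precedents. Geometric
infinite divisibility is due to Klebanov, Maniya and Melamed \cite{KMM}. For
densities on the half-line it corresponds to the complete positivity of Cl\'ement
and Nohel \cite{CN}, and the convexity argument we use is that of Zames and Falb
\cite{ZF}. Lee \cite{lee} has recently tied complete positivity to the absence of
price manipulation when a monotone nonlinearity acts on a weighted average of past
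trades. The equivalence of (ii) and (iii) in Theorem~\ref{thm:weights} is a
long-run counterpart of that connection. What we add there is the equivalence
with the sender's problem.

\subsection{Contributions}

\begin{itemize}
\item \emph{Exact reduction.} For any weights and any positive detection
probability, the sender's stochastic problem has the same value as a deterministic
problem over periodic binary sequences (Lemma~\ref{lem:reduction}).

\item \emph{Optimality of bands.} Under nondecreasing temptation, an $(s,S)$
policy is long-run optimal for every window length. If the best band is unique and
has width at least two, no other periodic record is optimal
(Theorem~\ref{thm:band}), and a sufficiently patient discounting sender ends up on
the same cycle (Corollary~\ref{cor:discount}).

\item \emph{Value of cycling.} Under the same assumption we give the limiting
value for long windows. It exceeds the best stationary value whenever that value
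is attained at an interior level where temptation has positive slope
(Proposition~\ref{prop:long}). Neither de-biasing nor perfect detection need
remove the gain (Corollary~\ref{cor:markets}).

\item \emph{Weights under which cycles never pay.} In the slow-adjustment limit,
a single level is optimal in all markets with nondecreasing temptation exactly for
the geometrically infinitely divisible profiles (Theorem~\ref{thm:weights}). The
necessity part uses markets where disclosed lemons earn revenue, and
Proposition~\ref{prop:nosale} gives the criterion when they do not.
\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:window} solves the
window problem, and Section~\ref{sec:weights} treats general weights.
Section~\ref{sec:numerical} evaluates the formulas, and
Section~\ref{sec:conclusion} concludes. One approximation lemma is proved in the
Appendix.

\section{General Model}\label{sec:model}

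In each period $t$ the product is of high quality with probability
$p_h\in(0,1)$, independently of the past, and is otherwise a lemon. The sender
sees the quality and sends a high or a low signal. High quality is always reported
as high, and a lemon is reported as high with probability $u_t\in[0,1]$, the
\emph{lying rate}. Each lie is detected independently with probability
$\gamma\in(0,1]$.

\subsection{Trust Dynamics}

The platform keeps a \emph{record} $x_1,x_2,\dots$ of binary entries. A disclosed
lemon adds the entry $1$, a detected lie adds the entry $0$, and other periods add
nothing. The earlier entries $x_0,x_{-1},\dots$ are arbitrary. Given weights
$w_j\ge0$ that sum to one, the score in force until the $n$th entry is made is
\begin{equation}
r_n=\sum_{j\ge1}w_j\,x_{n-j}.
\label{eq:score}
\end{equation}
We write $R_t$ for the score at the start of period $t$. The weights
$w_j=\rho(1-\rho)^{j-1}$ give the update rule of \cite{AE}. The \emph{window
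score} of length $N\ge1$ has $w_j=1/N$ for $j\le N$. In that case $r_n=m_n/N$,
where the \emph{count} $m_n$ is the number of ones among the last $N$ entries.

\subsection{Receivers and Payoffs}

At score $r$ the sender's expected revenue is $q(r)$ after a high signal and
$\ell(r)$ after a low signal. We call a pair of continuous functions
$q,\ell:[0,1]\to[0,\infty)$ a \emph{market}. The expected payoff in one period is
\begin{equation}
\pi(r,u)=(1-u)\,\pB(r)+u\,\pE(r),
\qquad
\pB:=p_hq+(1-p_h)\ell,\qquad \pE:=q,
\label{eq:payoff}
\end{equation}
where the subscripts stand for building and exploiting.

The markets analyzed in \cite{AE} have $\ell\equiv0$; sales of disclosed lemons at
a discount are mentioned there as a variant. With tolerance $M>0$ and
$D(r):=1-(1-\gamma)r$, their \emph{face-value} and \emph{de-biasing} receivers buy
with the respective probabilities
\begin{equation}
q(r)=\frac{p_hM}{p_hM+(1-p_h)(1-r)},
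\qquad
q^c(r)=\frac{p_hM}{p_hM+(1-p_h)(1-r)/D(r)}.
\label{eq:receivers}
\end{equation}

\begin{assumption}[Nondecreasing temptation]\label{as:mono}
The function $\Delta:=\pE-\gamma\pB$ is nondecreasing on $[0,1]$.
\end{assumption}

We call $\Delta$ the \emph{temptation}. The factor $\gamma$ appears because a bad
entry takes on average $1/\gamma$ times as long to produce as a good one. Since
$\Delta=(1-\gamma)q+\gamma(1-p_h)(q-\ell)$, the assumption holds whenever $q$ and
$q-\ell$ are nondecreasing. In particular it holds for both rules in
\eqref{eq:receivers}.

\subsection{Strategies and Objective}

A policy $\sigma$ chooses $u_t$ as a function of the entire past, including the
record, and may randomize. Its payoff and the sender's value are
\begin{equation}
\mathcal J(\sigma):=\liminf_{T\to\infty}\frac1T\,
\E\sum_{t<T}\pi(R_t,u_t),
\qquad
V(w):=\sup_\sigma\mathcal J(\sigma).
\end{equation}
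For the window of length $N$ we write $V_N$. The lying rate $(1-r)/D(r)$ produces
good entries with frequency $r$, and the \emph{stationary value} of level $r$ is
the payoff at that rate,
\begin{equation}
\bar\pi(r):=\frac{(1-r)\,\pE(r)+\gamma r\,\pB(r)}{D(r)}.
\end{equation}
For exponential weights, \cite[Theorem~1]{AE} bounds every policy by
$\max\bar\pi$ in the limit $\rho\to0$.

\subsection{Band Policies}

Although detection is random, the sender controls the sequence of entries. If it
uses $u=0$ until the next entry is made, that entry is $1$. If it uses $u=1$, the
entry is $0$. In this way it can \emph{write} any prescribed record, and only the
waiting times are random.

For integers $0\le s\le S\le N$, the \emph{$(s,S)$ policy}, or \emph{band}, writes
the record that repeats the word
\begin{equation}
1^{S}\,0^{N-s},
\label{eq:word}
\end{equation}
that is, $S$ disclosures followed by $N-s$ detected lies. Its \emph{width} is
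$S-s$. The proof of Lemma~\ref{lem:bandvalue} shows that, for $s<S$ and after the
first cycle, the sender lies until the count falls to $s$ and is then honest until
the count reaches $S$. For $s=S$ the count stays constant.

\section{Analysis of Window Scores}\label{sec:window}

We first remove the randomness from the problem. We then prove that a band is
optimal, measure what it gains over a single level, and extend the conclusion
approximately to noisy records.

\subsection{Reduction to Periodic Records}

For a trial value $g\in\R$, define the \emph{net reward} of an entry by
\begin{equation}
c_g(r,1):=\gamma\bigl(\pB(r)-g\bigr),
\qquad
c_g(r,0):=\pE(r)-g .
\label{eq:net}
\end{equation}
For a two-sided binary sequence $x$ of period $P$, with scores
\eqref{eq:score}, let
\begin{equation}
J(x):=\frac{\sum_{n=1}^P\bigl[\gamma x_n\pB(r_n)+(1-x_n)\pE(r_n)\bigr]}
{\sum_{n=1}^P\bigl[\gamma x_n+1-x_n\bigr]} .
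\label{eq:J}
\end{equation}
Then $\sum_{n=1}^Pc_g(r_n,x_n)$ has the sign of $J(x)-g$.

\begin{lemma}[Exact reduction]\label{lem:reduction}
For any weights, market and initial record, the policy that writes a periodic
record $x$ has average expected payoff converging to $J(x)$. Moreover,
$V(w)=\sup_xJ(x)$, where $x$ ranges over periodic records.
\end{lemma}

\begin{proof}
Given the past and $u_t$, period $t$ adds the entry $1$ with probability
$(1-p_h)(1-u_t)$ and the entry $0$ with probability $(1-p_h)\gamma u_t$. The
expected net reward of the entry it adds, counted as zero if there is none, is
therefore $(1-p_h)\gamma\,[\pi(R_t,u_t)-g]$. If $n(T)\le T$ entries are made in the
first $T$ periods, it follows that
\begin{equation}
(1-p_h)\gamma\;\E\sum_{t<T}\bigl[\pi(R_t,u_t)-g\bigr]
=\E\sum_{n=1}^{n(T)}c_g(r_n,x_n).
\label{eq:account}
\end{equation}

Changing the initial record changes $r_n$ by at most $\sum_{j\ge n}w_j$, which
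tends to zero. By uniform continuity it changes $\sum_{n=1}^Lc_g(r_n,x_n)$ by
$o(L)$, uniformly over records. If the sender writes a periodic $x$ and $g=J(x)$,
this sum is therefore $o(L)$, and \eqref{eq:account} gives the first claim.

Now let $g\ge\sup_xJ(x)$ and take any entries $x_1,\dots,x_L$. Replacing the
initial record by the periodic extension of these entries makes their total net
reward nonpositive. Hence, uniformly over records,
\begin{equation}
\sum_{n=1}^Lc_g(r_n,x_n)\le o(L).
\label{eq:pathwise}
\end{equation}
By \eqref{eq:account}, no policy earns more than $g$.
\end{proof}

\begin{lemma}[Value of a band]\label{lem:bandvalue}
Under the window score of length $N$, the $(s,S)$ policy earns
\begin{equation}
J_N(s,S)=
\frac{(N-S)\,\pE\bigl(\tfrac SN\bigr)+\gamma s\,\pB\bigl(\tfrac sN\bigr)
+\sum_{m=s}^{S-1}\Bigl[\gamma\pB\bigl(\tfrac mN\bigr)
+\pE\bigl(\tfrac{m+1}N\bigr)\Bigr]}
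{N-s+\gamma S}.
\label{eq:bandvalue}
\end{equation}
\end{lemma}

\begin{proof}
List the window from its oldest entry to its newest. At the end of an honest run
it is $0^{N-S}1^S$. The first $N-S$ lies displace zeros and are made at count $S$.
The other $S-s$ lies displace ones and are made at counts $S,\dots,s+1$. The window
is then $1^s0^{N-s}$. The first $s$ honest entries displace ones and are made at
count $s$, and the others are made at counts $s,\dots,S-1$. Substituting in
\eqref{eq:J} gives \eqref{eq:bandvalue}.
\end{proof}

The first two terms of the numerator have no counterpart under exponential
smoothing. They describe a stretch of lying during which the score stays at its
peak, and a stretch of honesty during which it stays at its trough. The sender
thus lies when lies are worth most and discloses when disclosure costs least.

\subsection{Global Optimality of the $(s,S)$ Policy}

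\begin{theorem}[Optimality of bands]\label{thm:band}
Let Assumption~\ref{as:mono} hold, and fix any $N\ge1$, $p_h\in(0,1)$ and
$\gamma\in(0,1]$.
\begin{enumerate}
\item[(i)] From every initial window, some $(s,S)$ policy is optimal among all
policies:
\begin{equation}
V_N=\max_{0\le s\le S\le N}J_N(s,S).
\label{eq:main}
\end{equation}
\item[(ii)] If the maximizer $(s^*,S^*)$ is unique and $S^*-s^*\ge2$, then the only
periodic records with $J(x)=V_N$ are the shifts of the one that repeats
$1^{S^*}0^{N-s^*}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g$ be the right side of \eqref{eq:main}, and put $c(m,x):=c_g(m/N,x)$. Define
\begin{equation}
e_m:=c(m,1)+c(m+1,0),
\qquad
C(s,S):=s\,c(s,1)+\sum_{m=s}^{S-1}e_m+(N-S)\,c(S,0).
\label{eq:C}
\end{equation}
By Lemma~\ref{lem:bandvalue}, $C(s,S)$ is the net reward of one cycle of the band.
The choice of $g$ and Assumption~\ref{as:mono} give
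\begin{equation}
C(s,S)\le0\ \text{ for all }s\le S,
\qquad
\delta_m:=c(m,0)-c(m,1)\ \text{ is nondecreasing in }m.
\label{eq:hyp}
\end{equation}
Steps 1--4 use only \eqref{eq:hyp}. They show that the total net reward of any
finite record is bounded above by a constant.

\medskip\noindent\textbf{Step 1: saturation.}
Call a band \emph{tight} if $C(s,S)=0$. Adding the same positive amount to
$c(m,0)$ and $c(m,1)$ leaves $\delta_m$ unchanged. It strictly raises $C(s,S)$ if
$s\le m\le S$, and leaves it unchanged otherwise. For $m=0,\dots,N$ in turn, add
the largest amount $f_m\ge0$ that keeps every $C(s,S)$ nonpositive. Afterwards
\eqref{eq:hyp} still holds and every count lies in a tight band. From now on $c$,
$e$ and $C$ denote the raised quantities. An upper bound for the raised rewards is
also one for the original rewards.

\medskip\noindent\textbf{Step 2: prices.}
Set $B_N:=0$ and
\[
B_m:=\min_{0\le s\le m}\Bigl\{-s\,c(s,1)-\sum_{j=s}^{m-1}e_j\Bigr\}
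\qquad(0\le m<N),
\]
so that $B_0=0$. Define the slacks
\[
a_m:=B_m-(N-m)\,c(m,0),\qquad
b_m:=-m\,c(m,1)-B_m,\qquad
d_m:=B_m-B_{m+1}-e_m .
\]
All of them are nonnegative. For $m<N$ we have $a_m=\min_{s\le m}(-C(s,m))$, and
$b_m\ge0$ follows by taking $s=m$ in the minimum defining $B_m$. For $m<N-1$,
$d_m\ge0$ is immediate from that definition. At the ends, $b_0=a_N=0$,
$b_N=-C(N,N)$ and $d_{N-1}=\min_{s<N}(-C(s,N))$. By telescoping,
\begin{equation}
-C(s,S)=b_s+\sum_{m=s}^{S-1}d_m+a_S .
\label{eq:slack}
\end{equation}

Put $\lambda_m:=B_m/(m(N-m))$ for $0<m<N$, and $\lambda_0=\lambda_N:=0$. Then
$B_m=m(N-m)\lambda_m$ for every $m$, and
\begin{equation}
c(m,0)=m\lambda_m-\frac{a_m}{N-m}\quad(m<N),
\qquad
c(m,1)=-(N-m)\lambda_m-\frac{b_m}{m}\quad(m>0).
\label{eq:cform}
\end{equation}

\medskip\noindent\textbf{Step 3: the prices satisfy
$\lambda_1\le\dots\le\lambda_{N-1}$.}
Fix $1\le m\le N-2$. Substituting \eqref{eq:cform} in the definition of $d_m$
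gives
\begin{equation}
(m+1)(N-m)\,(\lambda_{m+1}-\lambda_m)
=\frac{b_m}{m}+\frac{a_{m+1}}{N-m-1}-d_m .
\label{eq:increment}
\end{equation}
If $d_m=0$, this shows that $\lambda_m\le\lambda_{m+1}$.

Suppose $d_m>0$. By \eqref{eq:slack}, no tight band contains both $m$ and $m+1$.
By Step~1, some tight band then ends at $m$ and another begins at $m+1$, so
$a_m=b_{m+1}=0$. By \eqref{eq:cform},
$\delta_j=N\lambda_j-a_j/(N-j)+b_j/j$ for $0<j<N$. Hence
\[
N\lambda_m\le\delta_m\le\delta_{m+1}\le N\lambda_{m+1}.
\]

\medskip\noindent\textbf{Step 4: a potential on windows.}
For a binary word $z$, listed from oldest to newest, let $m(z)$ be its number of
ones and define its \emph{freshness}
\[
I(z):=\#\{(i,j):\ i<j,\ z_i=0,\ z_j=1\}.
\]
For a window $z\in\{0,1\}^N$ let
\begin{equation}
H(z):=\sum_{j=1}^{m(z)}c(j,0)+\lambda_{m(z)}\,I(z).
\label{eq:H}
\end{equation}

A new entry $x$ turns a window $yv$ into $vx$, where $y$ is the expiring entry and
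$v$ has length $N-1$. With $\mu:=m(v)$,
\[
I(yv)=I(v)+(1-y)\mu,\qquad
I(vx)=I(v)+x(N-1-\mu),\qquad
0\le I(v)\le\mu(N-1-\mu).
\]
Define the \emph{loss} of this step as $H(yv)-H(vx)-c(m(yv),x)$. Using
\eqref{eq:cform} and the definition of $d_\mu$, its four possible values are
\begin{equation}
\begin{array}{lll}
y=0,\ x=0 & \text{(lie, count unchanged):} & a_\mu/(N-\mu),\\[3pt]
y=1,\ x=1 & \text{(honest, count unchanged):} & b_{\mu+1}/(\mu+1),\\[3pt]
y=1,\ x=0 & \text{(count falls):} & (\lambda_{\mu+1}-\lambda_\mu)\,I(v),\\[3pt]
y=0,\ x=1 & \text{(count rises):} &
d_\mu+(\lambda_{\mu+1}-\lambda_\mu)\bigl[\mu(N-1-\mu)-I(v)\bigr].
\end{array}
\label{eq:loss}
\end{equation}
All four are nonnegative. For $1\le\mu\le N-2$ this uses Step~3, and for
$\mu\in\{0,N-1\}$ both factors multiplying $\lambda_{\mu+1}-\lambda_\mu$ are zero.

Summing over the steps of any record gives
\begin{equation}
\sum_{n=1}^Lc(m_n,x_n)\le H(\text{initial window})-H(\text{final window}).
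\label{eq:telescoped}
\end{equation}
Over a period of a periodic record the right side vanishes, so $J(x)\le g$.
Lemmas~\ref{lem:reduction} and~\ref{lem:bandvalue} now give (i).

\medskip\noindent\textbf{Step 5: uniqueness.}
Assume the hypothesis of (ii), and let $x$ be periodic with $J(x)=g$. Its original
net rewards sum to zero over a period. Hence $f_m=0$ at every count it visits, and
each of its steps has zero loss. The visited counts form an interval
$\{s,\dots,S\}$. If $s=S$, then $x_n=x_{n-N}$ for all $n$ and $J(x)=J_N(s,s)$,
contrary to the hypothesis. So $s<S$.

For each $s\le m<S$ the count rises from $m$ to $m+1$ at some step, so $d_m=0$.
Since no reward in the interval was raised, \eqref{eq:slack} shows that
\begin{equation}
s\le m\le m'\le S\ \text{ and }\ b_m=a_{m'}=0
\quad\Longrightarrow\quad (m,m')=(s^*,S^*).
\label{eq:implies}
\end{equation}
In particular $b_m$ and $a_{m+1}$ cannot both vanish for $s\le m<S$. By
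\eqref{eq:increment}, $\lambda_{m+1}>\lambda_m$ for every such $m$ with
$1\le m\le N-2$. By \eqref{eq:loss}, $I(v)$ is therefore maximal at every rise and
zero at every fall; this is automatic when $\mu\in\{0,N-1\}$. Thus a rise to count
$m$ produces the window $0^{N-m}1^m$, and a fall to $m$ produces $1^m0^{N-m}$.

Consider a rise to $S$. If $S=N$, then $a_S=0$ by Step~2. Otherwise the oldest
entry is $0$ and the count cannot rise again, so the next step is a lie with the
count unchanged, and again $a_S=0$. In the same way $b_s=0$. By
\eqref{eq:implies}, $(s,S)=(s^*,S^*)$, and moreover $a_m>0$ for $s\le m<S$ and
$b_m>0$ for $s<m\le S$.

The count can therefore stay unchanged only through a lie at $S$ or an honest
entry at $s$. After a rise to $m<S$ the oldest entry is $0$, so the next step is
another rise. After a fall to $m>s$ the next step is another fall. Every entry made
at $S$ is a lie, and every entry made at $s$ is honest. Starting from the window
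$0^{N-S}1^S$, these rules generate the record \eqref{eq:word}.
\end{proof}

\begin{remark}[Freshness as a second stock]
Under exponential smoothing the sender holds one stock, the score, and a closed
path in one stock earns nothing \cite{AE}. The potential \eqref{eq:H} shows that a
window creates a second stock, which the score does not reveal. Freshness is high
when the good entries are young and the bad ones are old. Its price $\lambda_m$
rises with the count, so the sender acquires it at the trough and spends it at the
peak. Of all the information in the window, these two statistics suffice to
certify optimality.
\end{remark}

\begin{remark}[Assumption~\ref{as:mono} cannot be dropped]
Let $\gamma=1$, $N=7$, $\pE=\frac12+r\Delta$ and $\pB=\frac12-(1-r)\Delta$, where
$\Delta(r)=\eta(3-r)$ and $\eta>0$ is small. Then $c_{1/2}(r,x)=(r-x)\Delta(r)$.
With these net rewards, \eqref{eq:C} gives $C(s,s)=0$ and
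\[
C(s,S+1)-C(s,S)=\frac{(N-S)(S+1)}{N}
\Bigl[\Delta\bigl(\tfrac{S+1}N\bigr)-\Delta\bigl(\tfrac SN\bigr)\Bigr]<0,
\]
so no band earns more than $\frac12$. The record that repeats $111000$ has counts
$3,4,4,4,3,3$ and net reward $2\eta/49>0$ per cycle.
\end{remark}

Part (ii) of the theorem carries over to a sender who discounts. With discount
factor $\beta<1$, the window problem is a Markov decision problem on $\{0,1\}^N$
whose rewards and transitions are affine in $u$. It therefore has an optimal
\emph{pure stationary} policy, that is, a map from windows to $\{0,1\}$
\cite{puterman}.

\begin{corollary}[Patient senders]\label{cor:discount}
Under the hypotheses of Theorem~\ref{thm:band}(ii), there is $\beta_0<1$ with the
following property. For $\beta\in(\beta_0,1)$ and from every initial window, every
pure stationary policy that maximizes $\E\sum_t\beta^t\pi(R_t,u_t)$ writes a
record that eventually repeats $1^{S^*}0^{N-s^*}$.
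\end{corollary}

\begin{proof}
A pure stationary policy and an initial window determine a record that eventually
agrees with some periodic $x$. By Lemma~\ref{lem:reduction} its average payoff
converges to $J(x)$. Hence its discounted payoff, multiplied by $1-\beta$, tends to
$J(x)$ as $\beta\to1$. Unless $x$ is the record of the best band, $J(x)<V_N$, and
the band policy does strictly better for all $\beta$ near one. There are only
finitely many pure stationary policies and initial windows.
\end{proof}

\subsection{Long Windows and the Value of Cycling}

Under exponential smoothing, any advantage over $\max\bar\pi$ is of order $\rho$
\cite[Corollary~1]{AE}. A long window also adjusts slowly, but it does not remove
the advantage. For $0\le\lo\le\hi\le1$ define
\begin{equation}
J_\infty(\lo,\hi):=
\frac{(1-\hi)\,\pE(\hi)+\gamma\lo\,\pB(\lo)
+\int_{\lo}^{\hi}\bigl[\gamma\pB(r)+\pE(r)\bigr]dr}
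{1-\lo+\gamma\hi},
\label{eq:Jinf}
\end{equation}
and note that $J_\infty(r,r)=\bar\pi(r)$.

\begin{proposition}[Long windows]\label{prop:long}
Under Assumption~\ref{as:mono}, $V_N\to\max J_\infty$ as $N\to\infty$. Suppose in
addition that $\bar\pi$ has a maximizer $r^*\in(0,1)$ at which $q$ and $\ell$ are
differentiable and $\Delta'(r^*)>0$. Then $\max J_\infty>\max\bar\pi$, and there is
$\theta>0$ such that, for all large $N$, every optimal band has width at least
$\theta N$.
\end{proposition}

\begin{proof}
The sum in \eqref{eq:bandvalue}, divided by $N$, is a Riemann sum, and the
denominator of \eqref{eq:Jinf} is at least $\gamma$. Hence
$J_N(s,S)-J_\infty(s/N,S/N)\to0$ uniformly in $(s,S)$, and Theorem~\ref{thm:band}
gives the limit.

Extend $c_g(r,x)$ affinely to $x\in[0,1]$, and write
$\Delta_g:=\Delta-(1-\gamma)g$. From the definitions,
\begin{equation}
c_g(r,x)=D(r)\bigl[\bar\pi(r)-g\bigr]+(r-x)\,\Delta_g(r).
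\label{eq:decomp}
\end{equation}
Take $g=\bar\pi(r^*)$. For $\hi\ge r^*$, the difference $J_\infty(r^*,\hi)-g$ has
the sign of
\[
(1-\hi)\,c_g(\hi,0)+r^*c_g(r^*,1)+\int_{r^*}^{\hi}\bigl[c_g(r,0)+c_g(r,1)\bigr]dr .
\]
This vanishes at $\hi=r^*$. The first term of \eqref{eq:decomp} vanishes at $r^*$
together with its derivative, so the right derivative in $\hi$ at that point is
\[
(1-r^*)\,\partial_rc_g(r^*,0)+c_g(r^*,1)=r^*(1-r^*)\,\Delta'(r^*)>0 .
\]
Thus $\max J_\infty>\max\bar\pi$. By continuity, $J_\infty$ is bounded away from its
maximum on a neighborhood of the diagonal. The uniform convergence above then
gives the bound on the width.
\end{proof}

\begin{corollary}[Face-value and de-biasing receivers]\label{cor:markets}
Let $\ell\equiv0$, and let receivers follow \eqref{eq:receivers}.
\begin{enumerate}
\item[(i)] Against face-value receivers, $\lim_NV_N>\max\bar\pi$ whenever
$\gamma<1$ and $\gamma<M<\bigl(1-\gamma(1-p_h)\bigr)/(\gamma p_h)$.
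\item[(ii)] Against de-biasing receivers with $M=1$,
$\lim_NV_N>\max\bar\pi=p_h$ for every $\gamma\in(0,1]$.
\item[(iii)] If $\gamma=M=1$, then $\lim_NV_N\ge\frac12\log(1/p_h)\,\max\bar\pi$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case $\Delta$ is $1-\gamma p_h$ times a purchase rule with positive
derivative. In (i), $\bar\pi$ has an interior maximizer by \cite[Lemma~2]{AE}. In
(ii), $\bar\pi\equiv p_h$, so every interior level is a maximizer.
Proposition~\ref{prop:long} applies to both. In (iii) the two rules coincide,
$\bar\pi\equiv p_h$, and
\[
J_\infty(0,1)=\frac{1+p_h}{2}\int_0^1\frac{p_h\,dr}{1-(1-p_h)r}
=\frac{1+p_h}{2(1-p_h)}\,p_h\log\frac1{p_h}. \qedhere
\]
\end{proof}

The range in (i) is the whole range in which credibility is worth managing in
\cite{AE}. In that paper the sender's gain is due entirely to censoring. Parts
(ii) and (iii) show that a window creates a second rent, which survives both
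correct de-biasing and perfect detection. It can exceed the stationary value by an
arbitrarily large factor.

\subsection{Calendar Windows and Noisy Entries}

Some platforms keep the entries of the last $N$ \emph{periods}, and entries can be
wrong. Suppose that, given the past, a period with lying rate $u$ adds a good entry
with probability $\alpha^+(1-u)$ and a bad entry with probability $\alpha^-(1-u)$.
Here $\alpha^+$ and $\alpha^-$ are affine functions on $[0,1]$, the first
nondecreasing and the second nonincreasing, and
$\kappa:=\min(\alpha^++\alpha^-)>0$. Pure censoring is the case
$\alpha^+(y)=(1-p_h)y$ and $\alpha^-(y)=(1-p_h)\gamma(1-y)$. The score $R_t$ is the
share of good entries among those of the last $N$ periods, and is any number in
$[0,1]$ if there are none.

\begin{proposition}[Approximate optimality of bands]\label{prop:calendar}
In this model, suppose that $\pE-\pB$ is nondecreasing and that $\pB$ and $\pE$ are
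$K$-Lipschitz. Then there are $0\le s\le S\le N$ such that alternating $S$ periods
of $u=0$ with $N-s$ periods of $u=1$ earns within $2K/(\kappa\sqrt N)$ of the
sender's value.
\end{proposition}

\begin{proof}
Payoffs and entry probabilities are affine in $u$. We may therefore assume that
$u_t\in\{0,1\}$, by letting the sender randomize at the start of the period. For
$t\ge N$, let $y_t$ be the fraction of the last $N$ periods with $u=0$, and let
$G_t^+$ and $G_t^-$ be the fractions that added a good and a bad entry. Each
difference $G_t^\pm-\alpha^\pm(y_t)$ is an average of $N$ martingale differences of
variance at most $\frac14$, so its expected absolute value is at most
$1/(2\sqrt N)$.

Let $\psi:=\alpha^+/(\alpha^++\alpha^-)$, which is nondecreasing. Since
$R_tG_t^-=(1-R_t)G_t^+$,
\[
(\alpha^++\alpha^-)(y_t)\,\bigl[R_t-\psi(y_t)\bigr]
=R_t\bigl[\alpha^-(y_t)-G_t^-\bigr]-(1-R_t)\bigl[\alpha^+(y_t)-G_t^+\bigr].
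\]
Hence $\E|R_t-\psi(y_t)|\le1/(\kappa\sqrt N)$. Under every policy, replacing $R_t$
by $\psi(y_t)$ therefore changes the payoff by at most $K/(\kappa\sqrt N)$.

After this replacement the problem is deterministic, with one symbol $1-u_t$ per
period. Let $g$ be the best average payoff in it among the schedules of the
statement. Then $c(m,x):=\pi(\psi(m/N),1-x)-g$ satisfies \eqref{eq:hyp}, so by
\eqref{eq:telescoped} no policy earns more than $g$ in the replaced problem.
Applying the error bound to an arbitrary policy and to the best schedule proves
the claim.
\end{proof}

These schedules are fixed in advance. The sender need not know which of its lies
were detected.

\section{Analysis of General Weights}\label{sec:weights}

Cycles gain nothing in the limit under exponential weights, and they can gain a
great deal under uniform weights. We now locate the boundary between the two
cases.

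\subsection{Fluid Limit}

A \emph{profile} is a probability density $k$ on $(0,\infty)$, extended by zero to
$\R$. At scale $N$ it gives the weights $w_j^N:=\int_{(j-1)/N}^{j/N}k$. The profile
$e^{-t}$ gives exponential smoothing with $\rho=1-e^{-1/N}$, and the uniform
profile on $(0,1)$ gives the window. A \emph{path} is a periodic measurable
function $x:\R\to[0,1]$, and its score is the convolution $r=k*x$. Writing
$\avg{\cdot}$ for the mean over a period, set
\begin{equation}
V_\infty(k):=\sup_x
\frac{\avg{\gamma x\,\pB(r)+(1-x)\,\pE(r)}}{\avg{D(x)}} .
\end{equation}

\begin{lemma}[Fluid value]\label{lem:fluid}
For every profile and market, $V(w^N)\to V_\infty(k)$ as $N\to\infty$.
\end{lemma}

The proof is in the Appendix. Note that $V_\infty(k)\le g$ if and only if
$\avg{c_g(r,x)}\le0$ for every path. Constant paths show that
$V_\infty(k)\ge\max\bar\pi$, so a profile with equality holds the sender to the
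lowest payoff that any profile can.

\subsection{Profiles under Which Cycles Never Pay}

A profile is \emph{geometrically infinitely divisible} \cite{KMM} if for every
$\varepsilon\in(0,1)$ there is a probability measure $\nu_\varepsilon$ on
$[0,\infty)$ such that, as measures,
\begin{equation}
k=\varepsilon\,\nu_\varepsilon+(1-\varepsilon)\,\nu_\varepsilon*k .
\label{eq:gid}
\end{equation}
For the score, \eqref{eq:gid} reads
$r=\nu_\varepsilon*\bigl(\varepsilon x+(1-\varepsilon)r\bigr)$. The score can thus
be maintained by exponential smoothing with a distributed delay.

\begin{theorem}[Classification of profiles]\label{thm:weights}
Fix $p_h\in(0,1)$, $\gamma\in(0,1]$ and a profile $k$. The following are
equivalent.
\begin{enumerate}
\item[(i)] $V_\infty(k)=\max\bar\pi$ in every market that satisfies
Assumption~\ref{as:mono}.
\item[(ii)] $\avg{\phi(r)(x-r)}\ge0$ for every path $x$ and every continuous
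nondecreasing $\phi$.
\item[(iii)] $k$ is geometrically infinitely divisible.
\end{enumerate}
If (i) fails, it fails in a market with $0<\ell<q<1$ in which $q$ and $\ell$ are
both strictly increasing.
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). Average \eqref{eq:decomp} with $g=\max\bar\pi$, and apply
(ii) to $\phi=\Delta_g$.

\smallskip
(i)$\Rightarrow$(ii). Suppose $\avg{\phi(r)(x-r)}<0$ for some $x$ and $\phi$.
Replacing $\phi$ by one of its Bernstein polynomials, we may assume that it is a
polynomial, nondecreasing on $[0,1]$. For $\eta,\theta>0$ let
$h:=\eta(1+\theta\phi)$ and
\[
q(r):=\frac12+r\,h(r),
\qquad
\ell(r):=\frac12-\frac{(1-r)/\gamma+p_hr}{1-p_h}\,h(r).
\]
At $\theta=0$ we have $\ell<q$ and both derivatives are positive. The same then
holds for small $\theta>0$, and for small $\eta$ the values lie in $(0,1)$. In this
market $\pB=\frac12-(1-r)h/\gamma$. Hence $\bar\pi\equiv\frac12$ and
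$\Delta_{1/2}=h$, and Assumption~\ref{as:mono} holds. Since $\avg{x-r}=0$,
\eqref{eq:decomp} gives
$\avg{c_{1/2}(r,x)}=-\eta\theta\avg{\phi(r)(x-r)}>0$, so $V_\infty(k)>\frac12$.
This also proves the last assertion of the theorem.

\smallskip
(iii)$\Rightarrow$(ii). By \eqref{eq:gid},
$\varepsilon(\nu_\varepsilon*x-r)=(1-\varepsilon)(r-\nu_\varepsilon*r)$. Let $F$ be
a primitive of $\phi$. By convexity,
$\phi(r(t))[r(t)-r(t-\tau)]\ge F(r(t))-F(r(t-\tau))$, and the right side has mean
zero in $t$. Integrating over $\tau$ against $\nu_\varepsilon$ gives
$\avg{\phi(r)(\nu_\varepsilon*x-r)}\ge0$.

Write $\tilde k$ and $\tilde\nu_\varepsilon$ for Laplace transforms. As
$\varepsilon\to0$,
\[
\tilde\nu_\varepsilon(1)
=\frac{\tilde k(1)}{\varepsilon+(1-\varepsilon)\tilde k(1)}\to1,
\]
so $\nu_\varepsilon$ converges weakly to the point mass at zero. Hence
$\nu_\varepsilon*x\to x$ in $L^1$ over a period, and (ii) follows.

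\smallskip
(ii)$\Rightarrow$(iii). By affine rescaling, (ii) holds for every bounded real
periodic $x$ and every continuous nondecreasing $\phi$ on $\R$. Let
$\hat k(\omega):=\int e^{-i\omega t}k(t)\,dt$. Taking $x=\cos\omega t$ and
$\phi(r)=r$ gives $\operatorname{Re}\hat k\ge|\hat k|^2\ge0$. For
$\varepsilon\in(0,1)$ the function $A:=\varepsilon+(1-\varepsilon)\hat k$ therefore
has no zeros, and $\chi:=\hat k/A$ is continuous with $\chi(0)=1$.

Take rational frequencies $\omega_1,\dots,\omega_n$ and complex numbers
$\zeta_1,\dots,\zeta_n$, and put
\[
y(t):=\Bigl|\sum_j\zeta_je^{i\omega_jt}\Bigr|^2,
\qquad
x(t):=\sum_{j,l}\frac{\zeta_j\bar\zeta_l}{A(\omega_j-\omega_l)}\,
e^{i(\omega_j-\omega_l)t}.
\]
Then $x$ is real and periodic, and $r=k*x$ satisfies $\varepsilon(x-r)=y-r$. With
$\phi(r)=\min\{r,0\}$, condition (ii) gives
\[
0\le\avg{\phi(r)(y-r)}\le-\avg{\phi(r)^2}.
\]
So the continuous function $r$ is nonnegative. In particular
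$r(0)=\sum_{j,l}\zeta_j\bar\zeta_l\,\chi(\omega_j-\omega_l)\ge0$. By continuity this
holds for all real frequencies. Bochner's theorem then shows that $\chi$ is the
Fourier transform of a probability measure $\nu_\varepsilon$ on $\R$. The identity
$\hat k=A\chi$ is \eqref{eq:gid}. It implies $\varepsilon\nu_\varepsilon\le k$, so
$\nu_\varepsilon$ is carried by $[0,\infty)$.
\end{proof}

\begin{corollary}[Fading versus deleting old entries]\label{cor:profiles}
Every mixture of exponential densities, including each power law
$k(t)=a(1+t)^{-a-1}$ with $a>0$, satisfies the conditions of
Theorem~\ref{thm:weights}. No profile of bounded support does.
\end{corollary}

\begin{proof}
The Laplace transform of a mixture of exponential densities is a Stieltjes
function, and the reciprocal of a nonzero Stieltjes function is a Bernstein
function \cite[Theorem~7.3]{SSV}. Hence $\Phi:=1/\tilde k-1$ is a Bernstein
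function with $\Phi(0+)=0$. Then $1/(1+\varepsilon\Phi)$ is completely monotone with
limit one at zero, so it is the Laplace transform of a probability measure on
$[0,\infty)$ \cite[Chapters~1 and~3]{SSV}. This measure satisfies \eqref{eq:gid}.

For the second claim, iterating \eqref{eq:gid} gives
$k\ge\varepsilon(1-\varepsilon)^{j-1}\nu_\varepsilon^{*j}$ for all $j\ge1$. Since
$k$ is a density, $\nu_\varepsilon$ is not the point mass at zero. The support of
$k$ is therefore unbounded.
\end{proof}

In the fluid limit, a platform that deletes entries beyond a fixed age thus
rewards cycling in some market, however gently it tapers the weights before
deletion.

\subsection{Markets without Sales of Disclosed Lemons}

The markets constructed in Theorem~\ref{thm:weights} have $\ell>0$. When
$\ell\equiv0$, condition (iii) remains sufficient under Assumption~\ref{as:mono},
but we do not claim that it is necessary. In that case a single market decides the
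question.

\begin{proposition}[The decisive market]\label{prop:nosale}
Fix $p_h$, $\gamma$ and $k$, and let $\ell\equiv0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $V_\infty(k)=\max\bar\pi$ for every continuous $q\ge0$;
\item[(ii)] $V_\infty(k)=\max\bar\pi$ against de-biasing receivers with $M=1$;
\item[(iii)] $\avg{y/(k*y)}\le1$ for every periodic measurable $y$ with values in
$[\gamma p_h,1]$.
\end{enumerate}
They fail whenever $k$ has a finite second moment and its standard deviation is
smaller than its mean.
\end{proposition}

\begin{proof}
For a path $x$, put $y:=1-(1-\gamma p_h)x$ and $z:=k*y=1-(1-\gamma p_h)r$. Then
\[
c_g(r,x)=y\,q(r)-gD(x),\qquad
\bar\pi(r)=\frac{z\,q(r)}{D(r)},\qquad
D(r)=\frac{(1-\gamma)z+\gamma(1-p_h)}{1-\gamma p_h}.
\]
With $g=\max\bar\pi\ge0$ we have $q(r)\le gD(r)/z$. Since
$\avg{D(x)}=\avg{D(r)}$ and $\avg y=\avg z$,
\[
\avg{c_g(r,x)}\le g\avg{D(r)\Bigl(\frac yz-1\Bigr)}
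=\frac{g\,\gamma(1-p_h)}{1-\gamma p_h}\Bigl(\avg{\frac yz}-1\Bigr).
\]
So (iii) implies (i), which contains (ii). In the market of (ii) we have
$\bar\pi\equiv p_h$, so the inequality is an equality and (ii) implies (iii).

For $y=y_0(1+\theta\cos\omega t)$ with $y_0\in(\gamma p_h,1)$ and $\omega\ne0$,
\[
\avg{y/z}=1+\tfrac12\theta^2
\bigl(|\hat k(\omega)|^2-\operatorname{Re}\hat k(\omega)\bigr)+O(\theta^3).
\]
If $k$ has mean $\tau$ and variance $v$, the bracket equals
$\frac12(\tau^2-v)\omega^2+o(\omega^2)$ as $\omega\to0$. When $v<\tau^2$ it is
positive for small $\omega$, and (iii) fails.
\end{proof}

The last test rejects linearly declining weights. It also rejects exponential
smoothing applied twice, whose profile is $te^{-t}$.

\section{Numerical Results}\label{sec:numerical}

At an interior maximizer of \eqref{eq:Jinf} with value $g$, the two ends of the
band satisfy separate equations,
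\begin{equation}
(1-\hi)\,\pE'(\hi)+\gamma\pB(\hi)=\gamma g,
\qquad
\pE(\lo)-\gamma\lo\,\pB'(\lo)=g .
\end{equation}
Table~\ref{tab:values} reports rounded solutions of these equations together with
$g=J_\infty(\lo,\hi)$. Its first row uses the default parameters of \cite{AE}. The
table is illustrative, and no proof depends on it.

\begin{table}[h]
\centering
\caption{Sales per period at $p_h=0.3$, $M=1$ and $\ell\equiv0$. Permanent honesty
and permanent deception each earn $0.300$ in every row.}
\label{tab:values}
\begin{tabular}{@{}lcccc@{}}
\toprule
Receivers & $\gamma$ & Best single level & Long window & Band $(\lo,\hi)$\\
\midrule
face-value & $0.3$ & $0.4225$ & $0.481$ & $(0.59,\ 0.97)$\\
de-biasing & $0.3$ & $0.300$ & $0.365$ & $(0.59,\ 0.997)$\\
either & $1$ & $0.300$ & $0.338$ & $(0.24,\ 0.97)$\\
\bottomrule
\end{tabular}
\end{table}

In the first row, the sender facing exponential smoothing holds the score at
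$0.77$. Facing a long window, it writes about $0.97N$ disclosures followed by about
$0.4N$ detected lies. Its rent over permanent honesty rises from $0.1225$ to
$0.181$, or by $48\%$. In the other two rows slow exponential smoothing leaves no
rent, and the window raises sales by $22\%$ and $13\%$.

\section{Conclusion}\label{sec:conclusion}

Whether reputation cycles pay depends on how the score forgets. For a window of
any length and under nondecreasing temptation, an $(s,S)$ policy maximizes the
sender's long-run payoff among all policies (Theorem~\ref{thm:band}). The band
needs neither a switching cost nor seasonal demand. It arises because the age of
the entries is a second stock, whose price rises with the score. In the fluid
limit, the profiles that remove the gain from cycling in all such markets are the
geometrically infinitely divisible ones (Theorem~\ref{thm:weights}).

Three questions remain. We have not described the optimal policy of an impatient
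sender. With more than two rating levels, we do not know whether a bounded number
of statistics still certifies optimality. Finally, Bayesian receivers who knew
that the sender follows a band would distrust its highest score, and the
equilibria of that game are outside the present model.

\appendix
\section{Proof of Lemma~\ref{lem:fluid}}

\begin{proof}
For every measurable $x:\R\to[0,1]$,
\[
|(k*x)(t)-(k*x)(t')|\le\|k(\cdot+t-t')-k\|_{L^1},
\]
so all scores share one modulus of continuity. To a two-sided binary sequence
$(x_n)$ associate the step function $x^N(t):=x_{\lfloor Nt\rfloor}$. Under the
weights $w^N$ its scores are $r_n=(k*x^N)(n/N)$. Hence there are numbers
$\epsilon_N\to0$, independent of the sequence, of $n$ and of $g$, such that
\begin{equation}
\Bigl|c_g(r_n,x_n)-N\int_{n/N}^{(n+1)/N}c_g(k*x^N,x^N)\,dt\Bigr|\le\epsilon_N .
\label{eq:cell}
\end{equation}

\emph{Upper bound.} Take $g=V_\infty(k)$. If $(x_n)$ is periodic, then $x^N$ is a
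path, so by \eqref{eq:cell} the mean of $c_g(r_n,x_n)$ is at most $\epsilon_N$. Its
value \eqref{eq:J} is then at most $g+\epsilon_N/\gamma$. By
Lemma~\ref{lem:reduction}, $\limsup_NV(w^N)\le V_\infty(k)$.

\emph{Lower bound.} Take $g<V_\infty(k)$ and a path $x$ of period $P$ with
$\theta:=\avg{c_g(r,x)}>0$. With $X(t):=\int_0^tx$, set
\[
x_n:=\bigl\lfloor NX\bigl(\tfrac{n+1}N\bigr)\bigr\rfloor
-\bigl\lfloor NX\bigl(\tfrac nN\bigr)\bigr\rfloor\in\{0,1\}.
\]
The integral of $x^N-x$ over any interval is at most $3/N$ in absolute value. It
follows that $f*(x^N-x)\to0$ uniformly for every $f\in L^1(\R)$: this is immediate
for step functions $f$, and these are dense.

Taking $f=k$ shows that $k*x^N\to r$ uniformly. By \eqref{eq:decomp},
$c_g(r,x^N)-c_g(r,x)=-\Delta_g(r)(x^N-x)$. Taking
$f(t)=\Delta_g(r(-t))\mathbf 1_{[-P,0]}(t)$ shows that the integral of this
difference over $[iP,(i+1)P]$ tends to zero uniformly in the integer $i$.

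For large $N$, the mean of $c_g(k*x^N,x^N)$ over each such interval is therefore at
least $\theta/2$, and $\epsilon_N<\theta/4$. By \eqref{eq:cell},
$\liminf_{L}L^{-1}\sum_{n=1}^Lc_g(r_n,x_n)>0$. If $V(w^N)\le g$, this would
contradict \eqref{eq:pathwise}. Hence $\liminf_NV(w^N)\ge g$, and letting
$g\uparrow V_\infty(k)$ completes the proof.
\end{proof}

\end{document}
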